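# Large deviations of one-pass SGD on least squares in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle, at speed equal to the dimension $d$, for the risk curve of one-pass stochastic gradient descent (SGD) on a least squares problem with Gaussian samples and general covariance. The rate function is the least cost of steering a scalar mean-field diffusion which is allowed to jump, and it vanishes only on the known Volterra curve. We then find the exponential order of the time needed for the risk to climb to any given level. The exponent is explicit both for moderate and for very high levels, where different mechanisms are at work. Finally, we show that the tail index of the stationary law is $(c_*+o(1))d$, with a formula for $c_*$ in terms of the covariance spectrum. Contrary to the diffusion approximation, $c_*$ does not vanish as the stepsize approaches the stability threshold.

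## 1 Introduction

When a stochastic optimization method is run on a high-dimensional problem, its risk curve is nearly deterministic. For one-pass SGD on least squares, Collins-Woodfin and Paquette [CP23] identified this curve for a general covariance. They showed that for $O(d\log d)$ steps, and outside an event of probability $e^{-\omega(\log d)}$, SGD has the same risk as a diffusion called homogenized SGD. That risk solves a Volterra equation.

This leaves open how unlikely the other risk curves are, how they come about, and how long a run can last before its risk spikes. In this article we answer these questions for Gaussian data, with exact exponential rates.

**One-pass SGD for least squares.** Given iid samples $(a_k,b_k)\in\mathbb R^d\times\mathbb R$ and a fixed $\gamma>0$, the algorithm is
$$x_k=x_{k-1}-\tfrac{\gamma}{d}\,a_k(a_k\cdot x_{k-1}-b_k).$$
This is the recurrence of [CP23] without the regularizer.

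**Data and stepsize assumptions.** Large deviations are sensitive to the law of the samples, so we fix it.

**Assumption 1.1.** $a_k\sim N(0,K)$ and $b_k=a_k\cdot\tilde x+\eta w_k$, where $w_k\sim N(0,1)$ is independent of $a_k$ and $\eta\ge0$ is fixed.

Put $v_k=x_k-\tilde x$, $y_k=K^{1/2}v_k$ and $\mathcal E_k=\|y_k\|^2$. The population risk of $x_k$ is $\frac12(\eta^2+\mathcal E_k)$.

**Assumption 1.2.** The empirical spectral distribution of $K$ converges weakly to a compactly supported law $\mu$. The largest distance from an eigenvalue of $K$ to $\operatorname{supp}\mu$ tends to $0$.

We write $\lambda_-$ and $\lambda_+$ for the extreme points of $\operatorname{supp}\mu$, and $\bar\lambda$ for the mean of $\mu$.

**Assumption 1.3.** The vector $y_0$ is deterministic. For some $0\le f_0\in L^2(\mu)$ and all continuous $g$, we have $y_0^Tg(K)y_0\to\int gf_0^2\,d\mu$.

The last assumption is used only for the long-time results.

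**Assumption 1.4.** $\eta>0$, $\lambda_->0$ and $\gamma\bar\lambda<2$.

**Controlled homogenized SGD.** For vectors $y,z$ in a real Hilbert space, set (with $0/0=0$)
$$\sigma(y)=\sqrt{\eta^2+\|y\|^2},\qquad \Sigma(y)z=\sigma(y)z-\frac{\langle y,z\rangle}{\sigma(y)+\eta}\,y .$$
A *scenario* of duration $T>0$ has two ingredients.

- A finite list of pairs $(h_i,t_i)_{i\le p}$ with $h_i>0$, $t_i\ge0$ and $\sum t_i=T$. Pair $i$ occupies the interval $[s_{i-1},s_i)$ of *internal time*, where $s_i=h_1+\dots+h_i$. It is a *drift* if $t_i>0$, and then we set $\phi(s)=s$ on this interval. It is a *jump* if $t_i=0$, and then we set $\phi(s)=s_{i-1}$.
- A filtered probability space $\Omega$ carrying an $\mathcal F_0$-measurable $\lambda\sim\mu$, a real Brownian motion $B$, and a square integrable progressive control $u$.

With $\sigma$ and $\Sigma$ taken in $L^2(\Omega)$, let the scalar process $X$ solve
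$$dX_s=-\gamma\lambda X_{\phi(s)}\,ds+\gamma\lambda\,\sigma(X_{\phi(s)})\,dB_s+\gamma\lambda\,\Sigma(X_{\phi(s)})u_s\,ds,\qquad X_0=f_0(\lambda).\tag{1.1}$$
The *curve* of the scenario is drawn in the (time, risk) plane, starting at time $0$. During a drift, time advances by $t_i$ at constant speed and the height is $\mathbb EX_s^2$. A jump is drawn as the vertical segment from $\mathbb EX_{s_{i-1}}^2$ to $\mathbb EX_{s_i}^2$. The *cost* of the scenario is
$$\sum_i\chi(h_i,t_i)+\frac12\,\mathbb E\int_0^{s_p}u_s^2\,ds,\qquad \chi(h,t)=\frac12\Big(h-t-t\log\frac ht\Big),\quad\chi(h,0)=\frac h2 .$$

Let $\Gamma_d$ be the polygonal line through the points $(k/d,\mathcal E_k)$, $0\le k\le\lfloor Td\rfloor$. We compare curves in the Fréchet distance, the infimum of the uniform distance over increasing reparametrizations. The final height and the maximal height are continuous in this distance, so it registers even a spike lasting one step.

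**Theorem 1.5.** *Under Assumptions 1.1–1.3, for every $T>0$, the function*
$$I(\Gamma)=\lim_{\delta\downarrow0}\ \inf\{\text{cost of a scenario of duration $T$ whose curve is within $\delta$ of }\Gamma\}$$
*has compact sublevel sets. For every open set $G$ and closed set $F$ of curves,*
$$\liminf_{d\to\infty}\tfrac1d\log\mathbb P(\Gamma_d\in G)\ge-\inf_GI,\qquad\limsup_{d\to\infty}\tfrac1d\log\mathbb P(\Gamma_d\in F)\le-\inf_FI .$$
*Moreover, $I$ vanishes only at the graph of the solution of*
$$\mathcal E(t)=\int f_0^2e^{-2\gamma\lambda t}d\mu+\gamma^2\int_0^t\Big(\int\lambda^2e^{-2\gamma\lambda(t-s)}d\mu\Big)\big(\eta^2+\mathcal E(s)\big)\,ds.\tag{1.2}$$

Equation (1.2) is the Volterra equation of [CP23]. The theorem identifies three ways of leaving it. The residuals can be too large or too small on average ($h_i\ne t_i$). The gradient noise can be biased ($u\neq0$). Or a single sample can have a residual of order $\sqrt d$, which is a jump.

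**Explicit rates.** Under Assumption 1.4 and for large $d$, $v_k$ converges in law to a stationary vector $v_\infty$. Set $\mathcal E_\infty=v_\infty^TKv_\infty$, and for $r>0$ let
$$\tau_r=\min\{k\ge d\log d:\mathcal E_k\ge r\}.$$
Let $V(r)$ be the infimum of the costs of all scenarios, of any duration, with $f_0=0$ and final height at least $r$.

Two functions of the spectrum describe $V$. The first is
$$J(q)=\sup_{\theta<1/(2\lambda_+)}\{\theta q-\Lambda(\theta)\},\qquad\Lambda(\theta)=-\frac12\int\log(1-2\theta\lambda)\,d\mu .$$
For the second, given $\ell>0$ and $0\le\theta\le(1+e^\ell)/(4\lambda_+)$, put
$$\alpha=e^{-\ell},\qquad\beta=\alpha(1-4\theta\lambda),\qquad D_{\ell,\theta}(\lambda)=\tfrac12\Big(1+\alpha\beta+\sqrt{(1-\alpha^2)(1-\beta^2)}\Big),$$
and define
$$\Phi(\ell)=\max_\theta\Big\{\frac{2\theta}\gamma+\frac12\int\log D_{\ell,\theta}\,d\mu\Big\},\qquad c_*=\inf_{\ell>0}\frac{\Phi(\ell)}\ell .\tag{1.3}$$
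Finally let $\vartheta=\gamma\eta^2/(2-\gamma\bar\lambda)$, so that $\vartheta\bar\lambda$ is the equilibrium value of (1.2).

**Theorem 1.6.** *Under Assumptions 1.1–1.4, the following hold.*

1. *For every $r>0$, $\frac1d\log\mathbb P(\mathcal E_\infty\ge r)\to-V(r)$, and $\frac1d\log\tau_r\to V(r)$ in probability.*
2. *For $q\ge\bar\lambda$ we have $V(\vartheta q)\le J(q)$. Equality holds whenever $2\lambda_+(2-\gamma\bar\lambda)J'(q)<2-\gamma q$, and so on an interval to the right of $\bar\lambda$.*
3. *$V(r)/\log r\to c_*/2$ as $r\to\infty$.*

Thus moderate spikes are as rare as they would be under the isotropic Gaussian law $N(0,\vartheta I/d)$. High spikes are far more likely than that. Their probability is achieved by bursts of consecutive samples, each of which multiplies $\|v\|$ by $e^\ell$ at cost $\Phi(\ell)$. The same bursts govern the heavy tail at fixed $d$.

**Theorem 1.7.** *Under Assumptions 1.1, 1.2 and 1.4, the tail index $\kappa_d=\sup\{\kappa:\mathbb E\|v_\infty\|^\kappa<\infty\}$ satisfies $\kappa_d/d\to c_*$. Moreover $c_*\ge\bar\lambda^2/(8\lambda_+^2)$ for every $\gamma<2/\bar\lambda$.*

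**Comparison to homogenized SGD.** In our coordinates the diffusion of [CP23] is
$$dY=-\gamma KY\,dt+\gamma\sigma(Y)K\,d\mathbf B/\sqrt d,$$
with $\mathbf B$ a Brownian motion in $\mathbb R^d$. It does not have the large deviations of SGD. Take $\eta>0$ and $\bar\lambda>0$. The process $\log\sigma(Y)^2$ has bounded drift and quadratic variation $O(t/d)$. So reaching a high level $r$ by time $T$ has a cost of order at least $\log^2r$. For SGD, a jump with $u=0$ and $h=e/(\gamma^2\int\lambda^2d\mu)$ multiplies $\sigma^2$ by at least $e$, and the cost is $O(\log r)$.

The tails differ as well. When $K=I$, the process $\|Y\|^2$ is a one-dimensional diffusion, and the tail index of $Y$ is $2+d(2/\gamma-1)$. The coefficient of $d$ vanishes as $\gamma\uparrow2$, while $c_*\ge1/8$.

**Discussion.** The high-dimensional theory of SGD has mostly treated typical behavior. Laws of large numbers appear in [PPAP22, CP23, CPPS24], and in [FW26, NI26] for nonlinear multi-pass dynamics. Diffusive fluctuations are studied in [BGJ22, BGH23]. Large deviations of stochastic approximation go back at least to [DK85], and [AIMM24] uses them to describe the long-run law of SGD. Those works fix the dimension and send the stepsize to zero. We know of no earlier large deviation principle for the risk in the proportional regime with general covariance.

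Heavy tails of SGD were derived from Kesten's theory [Kes73] in [GSZ21, HM21]; see also [DM24]. For isotropic Gaussian data the index solves a one-step moment equation. For general covariance it is characterized implicitly, through infinite products of random matrices. Bounds for a homogenized model are given in [JK24]. To our knowledge, formula (1.3) is new.

Several of our tools are borrowed. Control representations of mean-field rate functions come from [DG87, BDF12], and jumps of linear cost from [LS87]. Tensor powers are a standard way to study moments of matrix products [BN05]. The ingredients particular to this problem are the exact Euler representation in Lemma 2.1 and the combination of two symmetries in Section 3.3.

We do not treat outlying eigenvalues or a regularizer. Between the two regimes of Theorem 1.6, we know $V$ only through its variational formula. Gaussianity cannot be replaced by the concentration hypotheses of [CP23]: if $\|a_k\|$ is constant, identity (2.4) below makes the stationary law exactly Gaussian.

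**Organization.** Section 2 proves the three theorems from two technical statements, Lemma 2.2 and Proposition 2.3. These are proved in Section 3. Constants $C$ may change from line to line and never depend on $d$.

## 2 Main argument of the proofs

We use two classical facts. Here $H$ denotes relative entropy and $\mathbb W$ is Wiener measure on $C([0,L];\mathbb R^k)$.

- *Föllmer's representation* [Föl85, Leh13]. If $W=B+\int u\,ds$, with $B$ a Brownian motion and $u$ progressive, then $H(\operatorname{law}W\,|\,\mathbb W)\le\frac12\mathbb E\int\|u\|^2ds$. Under any law of finite entropy, the coordinate process has this form, with equality.
- *Anderson's inequality* [And55]. For a centered Gaussian vector $Z$ and a norm $\|\cdot\|$, the probability $\mathbb P(\|Z\|\ge\rho)$ does not decrease when $Z$ is shifted or its covariance is increased.

### 2.1 The risk curve

Let $n=\lfloor Td\rfloor$. Our starting point is that SGD is exactly an Euler scheme with independent random step lengths.

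**Lemma 2.1.** *Let $\xi_k$ be iid $N(0,1)$, let $S_k=\frac1d\sum_{j\le k}\xi_j^2$, and let $\mathbf B$ be an independent Brownian motion in $\mathbb R^d$. Then $(y_k)$ has the law of the solution of*
$$y_k=y_{k-1}-\gamma(S_k-S_{k-1})Ky_{k-1}+\gamma K\Sigma(y_{k-1})\frac{\mathbf B_{S_k}-\mathbf B_{S_{k-1}}}{\sqrt d}.\tag{2.1}$$

*Proof.* Condition on $y_{k-1}=y$. The case $\sigma=\sigma(y)=0$ is trivial. Otherwise write $a_k=K^{1/2}g$ with $g$ standard Gaussian, and let $\xi=(g\cdot y-\eta w_k)/\sigma\sim N(0,1)$. Then $y_k=y-\frac\gamma d\sigma\xi Kg$.

Gaussian regression gives $\sigma g=\xi y+g'$. Here $g'$ is centered Gaussian and independent of $\xi$, with covariance $\sigma^2I-yy^T=\Sigma(y)^2$. Hence
$$y_k=y-\gamma\tfrac{\xi^2}dKy-\tfrac\gamma d\xi Kg',$$
which is the transition in (2.1). ∎

We work with (2.1) for the rest of this subsection, and coarsen both its spectrum and its steps.

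Given $\varepsilon>0$, partition a neighborhood of $\operatorname{supp}\mu$ into finitely many *bins* $U_j$. Choose them with diameter at most $\varepsilon$, mass $\mu_j>0$ and $\mu$-null boundary. Let $K'$ and $\lambda'$ be obtained from $K$ and $\lambda$ by moving each bin to one of its points. Let $f'$ equal $(\mu_j^{-1}\int_{U_j}f_0^2d\mu)^{1/2}$ on $U_j$. Since $(f'-f_0)^2\le|f'^2-f_0^2|$, we have $f'\to f_0$ in $L^2(\mu)$ as $\varepsilon\to0$.

Given pairs $(h_i,t_i)_{i\le p}$ and vectors $Z_i$, the *coarse scheme* is
$$y_i'=y_{i-1}'-\gamma h_iK'y_{i-1}'+\gamma\sqrt{h_i}\,K'\Sigma(y_{i-1}')Z_i .\tag{2.2}$$
Its *polygon* $\Gamma'$ joins the points $(t_1+\dots+t_i,\|y_i'\|^2)$. We use it in two settings.

- *For SGD.* Divide the $n$ steps into consecutive groups of sizes $n_i$. Let $t_i=n_i/d$, and let $h_i$ and $\sqrt{h_i}Z_i$ be the increments of $S$ and of $\mathbf B_S/\sqrt d$ over group $i$. Start from $y_0'=y_0$. The grouping is *$\varepsilon$-fine* if $h_i,t_i\le\varepsilon$ whenever $n_i>1$.
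- *For a scenario.* Work in $L^2(\Omega)$, with $K'$ multiplication by $\lambda'$ and $y_0'=f'(\lambda)$. Let $\sqrt{h_i}Z_i$ be the increment of $B+\int u\,ds$ over pair $i$. The scenario is *$\varepsilon$-fine* if $h_i,t_i\le\varepsilon$ for every drift.

Cutting a drift into proportional pieces changes neither the curve nor the cost. Also $\chi(h,t)\ge\frac12(\sqrt h-\sqrt t)^2$. So a scenario of cost at most $A$ has $\sum h_i\le L$, where $L:=4A+2T$. By Chernoff's bound, $\mathbb P(S_n>L)\le e^{-Ad}$.

**Lemma 2.2.** *Fix $T,A,\delta>0$. Statements 1 and 2 hold for all sufficiently small $\varepsilon$.*

1. *Condition on $(S_k)$ with $S_n\le L$. For large $d$ and any $\varepsilon$-fine grouping, $\Gamma'$ is within $\delta$ of $\Gamma_d$ except with probability $C_\varepsilon e^{-Ad}$.*
2. *For any $\varepsilon$-fine scenario of cost at most $A$, $\Gamma'$ is within $\delta$ of its curve.*
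3. *The curves of scenarios of cost at most $A$ form a relatively compact set. As the cost tends to $0$, they converge to the graph of the solution of (1.2).*

*Proof of Theorem 1.5.* The claims on sublevel sets and zeros follow from Lemma 2.2(3).

*The coarse scheme.* Take deterministic groupings with $p$ groups and $n_i/d\to t_i$. In each eigenspace of $K'$, choose an orthonormal basis in which the coordinates of $y_0$ are equal and nonnegative. In this basis the rows of $\sqrt d\,(Z_1,\dots,Z_p)$ are iid $N(0,I_p)$, independent of the variables $h_i\sim\chi^2_{n_i}/d$.

Let $e_j$ and $G_j$ be the empirical mean and covariance of the rows in bin $j$. By Cramér's theorem and the explicit $\chi^2$ density, $(h,e,G)$ satisfies a large deviation principle at speed $d$, with good rate function
$$R(h,e,G)=\sum_i\chi(h_i,t_i)+\sum_j\mu_j\,H\big(N(e_j,G_j)\,\big|\,N(0,I_p)\big).$$

The norms in (2.2) depend only on $h$ and on the Gram matrices of $y_0',Z_1,\dots,Z_p$ in each bin. The dependence is continuous, as one sees by realizing the vectors as columns of square roots of these matrices. Hence, uniformly on compact sets, $\Gamma'$ converges to a continuous function $\Gamma'(h,e,G)$ of our variables.

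For a scenario, let $e_j$ and $G_j$ be the mean and covariance of $(Z_i)_{i\le p}$ given $\lambda\in U_j$. Its polygon is then exactly $\Gamma'(h,e,G)$. Among laws with given first and second moments, the Gaussian has the least entropy relative to $N(0,I_p)$. So Föllmer's inequality gives $R(h,e,G)\le\text{cost}$.

Conversely, suppose $R(h,e,G)<\infty$. Delete the indices with $h_i=0$. They have $t_i=0$, and deleting them does not increase $R$. Given $\lambda\in U_j$, reweight Wiener measure by a function of the normalized increments, so that these have law $N(e_j,G_j)$. Föllmer's representation then yields a scenario of cost at most $R(h,e,G)$ with polygon $\Gamma'(h,e,G)$.

*Lower bound.* Take a scenario of cost $c<A$, and cut its drifts so that $h_i,t_i<\varepsilon$. Group the steps with $n_i=1$ for jumps and $n_i/d\to t_i$ for drifts. With probability at least $e^{-cd-o(d)}$, the variables $(h,e,G)$ lie in a given small neighborhood of those of the scenario. On that event $S_n\le L$, the grouping is $\varepsilon$-fine, and the two polygons are within $\delta$. By Lemma 2.2, $\Gamma_d$ is within $3\delta$ of the scenario's curve with probability at least $e^{-cd-o(d)}-C_\varepsilon e^{-Ad}$. This proves the bound for open sets.

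*Upper bound.* On $\{S_n\le L\}$, form an $\varepsilon$-fine grouping greedily from the left. Any two consecutive groups have total $h$ or total $t$ above $\varepsilon$. So there are at most $2(L+T)/\varepsilon+2$ groups, and only polynomially many groupings can occur. By Lemma 2.2(1), writing $F^\delta$ for the closed $\delta$-neighborhood of $F$,
$$\mathbb P(\Gamma_d\in F)\le C_\varepsilon e^{-Ad}+d^{C_\varepsilon}\max_{\text{groupings}}\mathbb P\big(\text{the grouping is $\varepsilon$-fine},\ \Gamma'\in F^\delta\big).$$

Along any subsequence, pass to a further one on which the maximizing grouping has constant $p$ and $n_i/d\to t_i$. The last probability then has exponential rate at least $\inf R$. The infimum is over points with $\Gamma'(h,e,G)\in F^{2\delta}$ and with $h_i,t_i\le\varepsilon$ whenever $t_i>0$.

If such a point has $R\le A$, it gives an $\varepsilon$-fine scenario of cost at most $R$. By Lemma 2.2(2), the curve of that scenario lies in $F^{3\delta}$. Thus
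$$\limsup\tfrac1d\log\mathbb P(\Gamma_d\in F)\le-\min\Big\{A,\inf_{F^{3\delta}}I\Big\}.$$
Let $\delta\to0$, using compactness of the sublevel sets, and then let $A\to\infty$. ∎

### 2.2 The stationary law

From now on Assumption 1.4 is in force, except in Section 3.1. Write
$$m_n=a_n/\sqrt d,\qquad q_n=\|m_n\|^2,\qquad M_n=I-\gamma m_nm_n^T,\qquad\Pi_n=M_1\cdots M_n .$$
We use the standard estimate $\frac1d\log\mathbb P(q_1\ge q)\to-J(q)$ for $q\ge\bar\lambda$. It follows from Cramér's theorem after binning the spectrum; see also [BGR97]. Lower deviations of $q_1$ are exponentially unlikely as well.

**Proposition 2.3.** *We have $c_*\ge\bar\lambda^2/(8\lambda_+^2)$. Let $\kappa=\kappa(d)$ be even integers with $\kappa/d\to c>0$.*

1. *For all $\ell>0$ and $n\geq1$, $\ \liminf_d\frac1d\log\mathbb P(\|\Pi_n\|\ge\frac12e^{n\ell})\ge-n\Phi(\ell)$.*
2. *If $c>c_*$, then for each large $d$, $\mathbb E\|\Pi_n\|^\kappa\to\infty$ as $n\to\infty$.*
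3. *If $c<c_*$, there is $\varepsilon_0>0$ such that $\mathbb E\|\Pi_n\|^\kappa\le C^de^{-\varepsilon_0n}$ for all $n$ and all large $d$.*

Put $z_n=\Pi_{n-1}m_n$. Reversing the order of the samples gives
$$v_k\overset{\text{law}}=\Pi_kv_0+v_k^0,\qquad v_k^0=\frac{\gamma\eta}{\sqrt d}\sum_{n\le k}w_nz_n.\tag{2.3}$$
By Proposition 2.3(3), $\Pi_k\to0$ and the series converges. Its sum is $v_\infty$.

*Proof of Theorem 1.7.* If $c<c_*$, Minkowski's inequality and Proposition 2.3(3) give $\mathbb E\|v_\infty\|^\kappa<\infty$.

For the other direction, Jensen's inequality conditional on $w_n$ and all inputs bounds $\mathbb E\|v_\infty\|^\kappa$ below by a multiple of $\mathbb E\|z_n\|^\kappa$. Since $K$ is invertible, this is at least a multiple of $\mathbb E\|\Pi_{n-1}\|^\kappa$. These multiples are positive and independent of $n$. So the moment is infinite if $c>c_*$. ∎

Given the inputs, $v_\infty$ is centered Gaussian with covariance $\Xi/d$, where $\Xi=\gamma^2\eta^2\sum_nz_nz_n^T$. Moreover
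$$\Pi_{n-1}\Pi_{n-1}^T-\Pi_n\Pi_n^T=\gamma(2-\gamma q_n)z_nz_n^T,$$
and these terms sum to $I$. So for any $q<2/\gamma$, with $\vartheta(q)=\gamma\eta^2/(2-\gamma q)$,
$$\Xi=\vartheta(q)\Big(I+\gamma^2\sum_n(q_n-q)z_nz_n^T\Big).\tag{2.4}$$

*Proof of Theorem 1.6.* *A tail bound.* Fix $c<c_*$ and put $\varrho_n=e^{-\varepsilon_0n/\kappa}$. We have $(1+q_n)\|z_n\|^2\le(1+q_n)^2\|\Pi_{n-1}\|^2$ and $\mathbb E(1+q_n)^\kappa\le C^d$. Markov's inequality gives
$$\mathbb P\big((1+q_n)\|z_n\|^2>R\varrho_n\big)\le C^dR^{-\kappa/2}e^{-\varepsilon_0n/2}.\tag{2.5}$$

Fix $q\in(\bar\lambda,2/\gamma)$ and $a>0$ with $\mathbb P(q_1>q)\le e^{-2ad}$. The sum $N=\sum_n\varrho_n\mathbf 1\{q_n>q\}$ satisfies
$$\mathbb Ee^{adN}\le\exp\Big(e^{-ad}\sum_n\varrho_n\Big)\le2.$$
Off the events in (2.5), identity (2.4) gives $\|\Xi\|\le C(1+RN)$. Also $\|v_\infty\|^2\le\|\Xi\|\,\chi_d^2/d$ for a chi-square variable $\chi^2_d$. For $R\ge e$, both $N$ and $\chi_d^2/d$ are at most $C\log R$ except with probability $3R^{-\kappa/2}$. Hence
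$$\mathbb P(\mathcal E_\infty\ge CR\log^2R)\le C^dR^{-\kappa/2}.\tag{2.6}$$

*Part 1.* The function $V$ is nondecreasing, and it is finite because one long jump reaches any level.

It is also continuous. To a scenario ending at $X$ with $\|X\|^2=r$, append a drift $(h,h)$ with the constant control $u=2X/\eta$. This costs $O(h)$. Since $\Sigma(X)X=\eta X$, the squared norm initially grows at rate at least $2\gamma\lambda_-r$. By the increment bound in Lemma 3.1, the rate stays above $\gamma\lambda_-r$ for small $h$, locally uniformly in $r$. So $V$ is locally Lipschitz on $(0,\infty)$.

Let $n=\lfloor Td\rfloor$. By Theorem 1.5 and continuity of $V$, the probability that $\|K^{1/2}v_n^0\|^2\ge r$ is at most $e^{-dV(r)+o(d)}$ for every $T$. For each $\varepsilon>0$ there is a $T$ for which it is at least $e^{-d(V(r)+\varepsilon)}$.

By Anderson's inequality, this lower bound also holds for $\mathcal E_\infty$, and for $\mathcal E_n$ from any starting point. Successive windows of $n$ steps then give $\tau_r\le e^{d(V(r)+2\varepsilon)}$ with probability tending to one.

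For the upper bound write $v_\infty=v_n^0+\Pi_nv_\infty'$, where $v_\infty'$ is an independent copy of $v_\infty$. By (2.6) and Proposition 2.3(3), for any $A$ and $\delta$ we can choose $T$ so that $\|\Pi_nv_\infty'\|\le\delta$ except with probability $e^{-Ad}$. Hence $\mathbb P(\mathcal E_\infty\ge r)\le e^{-dV(r)+o(d)}$.

The same bound holds for $\mathcal E_k$, uniformly in $k\ge d\log d$. Indeed, in (2.3) the term $\Pi_kv_0$ is small outside an event of superexponentially small probability. The term $v_k^0$ has lighter tails than $v_\infty$, by Anderson's inequality. A union bound gives $\tau_r\ge e^{d(V(r)-\varepsilon)}$ with probability tending to one.

*Part 2.* By (2.5) with $R=1$, the terms $n>d^2$ contribute $o(1)$ to (2.4), outside an event of superexponentially small probability.

With probability tending to one, $q_n\ge\bar\lambda-\varepsilon$ for all $n\le d^2$, and then
$$\Xi\succeq\big(\vartheta(\bar\lambda-\varepsilon)-o(1)\big)I.\tag{2.7}$$
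If $v\sim N(0,I/d)$, then $v^TKv$ has the law of $q_1$. Anderson's inequality therefore gives $V(\vartheta q)\le J(q)$, on letting $\varepsilon\to0$.

Now let $q>\bar\lambda$ satisfy the stated condition, and put $\theta=J'(q)$. Then $q<2/\gamma$ and $2\theta\lambda_+\vartheta(q)<\vartheta$. Fix a small $\varepsilon$ and then a large $k_0$. Outside an event of probability $e^{-dJ(q)+o(d)}$, all $q_n$ with $n\le d^2$ are at most $q$, and at most $k_0$ of them exceed $\bar\lambda+\varepsilon$. Applying (2.4) twice, we get
$$\Xi\preceq(\vartheta(q)+o(1))I,\qquad\Xi\preceq(\vartheta(\bar\lambda+\varepsilon)+o(1))I+(\text{a matrix of rank at most }k_0).$$
Use the first bound for the top $k_0$ eigenvalues of $K^{1/2}\Xi K^{1/2}$. Use the second, with Weyl's inequalities, for the rest. This gives
$$\mathbb E\big[e^{d\theta\mathcal E_\infty/\vartheta}\,\big|\,\Xi\big]=\det\big(I-2\theta K^{1/2}\Xi K^{1/2}/\vartheta\big)^{-1/2}\le\exp\big(d\Lambda(\theta\vartheta(\bar\lambda+\varepsilon)/\vartheta)+o(d)\big).$$
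Markov's inequality and $\varepsilon\to0$ yield $V(\vartheta q)\ge\theta q-\Lambda(\theta)=J(q)$.

*Part 3.* Estimate (2.6) gives $\liminf V(r)/\log r\ge c/2$ for each $c<c_*$.

Conversely, $\Xi\succeq\Pi_n\Xi'\Pi_n^T$, where $\Xi'$ is a copy of $\Xi$ independent of $\Pi_n$. By (2.7), $\Xi'\succeq\vartheta I/2$ with probability tending to one. Given $\Xi$, the event $\|v_\infty\|^2\ge\|\Xi\|$ has probability at least $e^{-d}$ for large $d$. So Proposition 2.3(1) gives
$$V(\lambda_-\vartheta e^{2n\ell}/9)\le n\Phi(\ell)+1.$$
Let $n\to\infty$, use monotonicity of $V$, and optimize over $\ell$. ∎

## 3 Controlling the errors and the matrix products

### 3.1 Errors from coarsening

We treat SGD and scenarios together, through the equation
$$dy_s=-\gamma Ky_{\phi(s)}\,ds+\gamma K\Sigma(y_{\phi(s)})(dN_s+u_s\,ds),\tag{3.1}$$
where $\phi(s)\le s$ is deterministic.

In the first setting the space is $\mathbb R^d$, the noise is $N=\mathbf B/\sqrt d$, and $\mathbf E$ denotes expectation. In the second the space is $L^2(\Omega)$, $K$ is multiplication by $\lambda$, and $N=B$. There the norms are deterministic and $\mathbf E$ can be ignored. Increments of $B$ are orthogonal to the past, so $\Sigma\,dB=\sigma\,dB$ and (3.1) is (1.1).

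We have $\|\Sigma(y)\|\le\sigma(y)$, and differentiation shows that $\Sigma$ is $4$-Lipschitz in operator norm. So (3.1) has a unique solution, by Picard iteration.

**Lemma 3.1.** *Let $y$ and $y'$ solve (3.1) with the same noise and with data $(K,\phi,y_0,u)$ and $(K',\phi',y_0',u')$. Suppose that for both, the time horizon, $\|K\|$, $\|y_0\|$ and $\int\|u\|^2ds$ are almost surely at most $A'$. Suppose that $\|K-K'\|$, $\sup|\phi-\phi'|$, $\|y_0-y_0'\|$ and $\int\|u-u'\|^2ds$ are at most $\varepsilon\le1$. Then, with $C=C(A',\gamma,\eta)$, for all $s$ and $h$,*
$$\mathbf E\sup_r\|y_r\|^2\le C,\qquad\mathbf E\sup_{s\le r\le s+h}\|y_r-y_s\|^2\le Ch,\qquad\mathbf E\sup_r\|y_r-y_r'\|^2\le C\varepsilon .$$

*Proof.* Let $F$ be $K\Sigma(y_\phi)$ or $K\Sigma(y_\phi)-K'\Sigma(y'_{\phi'})$. The Itô isometry, Doob's inequality and Cauchy–Schwarz give
$$\mathbf E\sup_{s\le r\le s'}\Big\|\int_s^rF\,(dN+u\,dt)\Big\|^2\le(8+2A')\,\mathbf E\int_s^{s'}\|F\|^2dt .$$
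In $\mathbb R^d$ this uses $\|F\|_{HS}^2/d\le\|F\|^2$. Gronwall's inequality now gives the first claim, and the second follows from it.

For the third, let $\Delta(s)=\mathbf E\sup_{r\le s}\|y_r-y_r'\|^2$. By the second claim,
$$\mathbf E\|y_{\phi(s)}-y'_{\phi'(s)}\|^2\le2\Delta(s)+C\varepsilon.$$
Changing $K$, $y_0$ and $u$ contributes $C\varepsilon$, by the first claim. Thus $\Delta(s)\le C\varepsilon+C\int_0^s\Delta$, and Gronwall's inequality concludes. ∎

*Proof of Lemma 2.2.* *Part 1.* Given $(S_k)$, both (2.1) and (2.2) are values at grid points of solutions $y$ and $y'$ of (3.1) with $u=0$. Here $\phi$ rounds down to the start of the step, and $\phi'$ to the start of the group. Fineness gives $|\phi-\phi'|\le\varepsilon$.

Let $E$ be one of the following events:

- $\sup\|y\|>R$;
- $\sup\|y-y'\|>\delta'$;
- $y$ oscillates by more than $\delta'$ on a given interval $[j\varepsilon,(j+2)\varepsilon]$.

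Suppose $\mathbb P(E)\ge e^{-Ad}$. The law $\mathbb P(\cdot\,|E)$ has entropy at most $Ad$. By Föllmer's representation, under this law $y$ and $y'$ solve (3.1) with a new Brownian motion and a common control $u$, with $\mathbb E\int\|u\|^2\le2A$.

Switch off the control when $\int\|u\|^2$ reaches $4A$. With probability at least $\frac12$ this changes nothing, so the modified solutions lie in $E$ with probability at least $\frac12$. But Lemma 3.1 bounds this probability by $C/R^2$ or by $C\varepsilon/\delta'^2$. That is a contradiction if we choose $R$ large, then $\delta'$, and then $\varepsilon$ small.

Hence all $O(1/\varepsilon)$ events fail, except with probability $C_\varepsilon e^{-Ad}$. Now match $\Gamma_d$ and $\Gamma'$ group by group. For a one-step group, both pieces are segments, and their endpoints differ by $O(R\delta')$. For any other group, both pieces lie in a box of size $\varepsilon\times O(R\delta')$. This proves part 1.

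*Part 2.* The same matching applies. This time we use Lemma 3.1 directly, together with $f'\to f_0$.

*Part 3.* By Lemma 3.1, the height of the curve is uniformly bounded and uniformly $\frac12$-Hölder in internal time. Parametrize the curve by internal time plus real time, which totals at most $L+T$. The Arzelà–Ascoli theorem gives relative compactness.

If the cost tends to $0$, then $\mathbb E\int u^2\to0$. By Cauchy–Schwarz and the lower bound on $\chi$, also $\sum|h_i-t_i|\to0$. In particular $\sup|\phi(s)-s|\to0$. By Lemma 3.1, the curve converges to that of
$$dX=-\gamma\lambda X\,ds+\gamma\lambda\sigma(X)\,dB.$$
Variation of constants and the Itô isometry show that $\mathbb EX_t^2$ solves (1.2). ∎

### 3.2 Constructing a burst

*Proof of the bound on $c_*$ and of Proposition 2.3(1).* Fix $\ell$, and consider the Poisson kernel
$$P(\omega)=\frac{1-\alpha^2}{|1-\alpha e^{i\omega}|^2}=1+2\sum_{j\ge1}\alpha^j\cos j\omega .$$
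All integrals in $\omega$ are against the uniform probability on the circle. Direct calculation gives
$$1-2\theta\lambda(1-P)=\frac{1+\alpha\beta-(\alpha+\beta)\cos\omega}{|1-\alpha e^{i\omega}|^2}.$$
This is nonnegative for all $\omega$ exactly when $|\beta|\le1$. For $x\ge|x'|$ we have $\int\log(x-x'\cos\omega)=\log\frac12(x+\sqrt{x^2-x'^2})$. So in that case
$$\int\log\big(1-2\theta\lambda(1-P)\big)\,d\omega=\log D_{\ell,\theta}(\lambda).\tag{3.2}$$

To bound $c_*$, note that
$$1-P\le2\alpha\le1/\ell,\qquad\int(1-P)=0,\qquad\int(1-P)^2=\frac2{e^{2\ell}-1}\le\frac1\ell.$$
Take $\theta=\ell\bar\lambda/(4\lambda_+^2)$, and use $\frac12\log(1-2x)\ge-x-2x^2$ for $x\le\frac14$. Since $2/\gamma\ge\bar\lambda$, we get
$$\Phi(\ell)\ge\theta\bar\lambda-2\theta^2\lambda_+^2/\ell=\ell\bar\lambda^2/(8\lambda_+^2).$$

Next let $g(\lambda,\omega)$ range over positive continuous functions which are even in $\omega$, and define
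$$\psi(x)=\inf\Big\{\tfrac12\iint(g-1-\log g)\,d\omega\,d\mu\ :\ \iint\lambda g\,(1-P)\,d\omega\,d\mu=x\Big\}.$$
This function is convex and minimal at $0$. It is finite on $\mathbb R$, because $1-P$ takes both signs.

By pointwise maximization over $g$ and (3.2), its Legendre transform at $\theta\ge0$ is $-\frac12\int\log D_{\ell,\theta}\,d\mu$ if $\theta\le(1+e^\ell)/(4\lambda_+)$, and $+\infty$ otherwise. Convex duality gives $\psi(2/\gamma)=\Phi(\ell)$.

Choose a $g$ which attains $\psi(2/\gamma)$ to within $\varepsilon$. Let $T_n(g)$ denote the $n\times n$ Toeplitz matrix with symbol $g$. In the eigenbasis of $K$, change the law of $m_1,\dots,m_n$ as follows. Independently over $l$, let their $l$-th coordinates be centered Gaussian with covariance $\lambda_lT_n(g(\lambda_l,\cdot))/d$.

Jensen's inequality gives $\log\det T_n(g)\ge n\int\log g$. So the relative entropy of the new law is at most $dn(\Phi(\ell)+\varepsilon)+o(d)$. Under it, $\langle m_j,m_k\rangle\to G_{j-k}$ in probability, where
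$$G_j=\iint\lambda g\cos(j\omega)\,d\omega\,d\mu.$$
The constraint on $g$ says that $\gamma\sum_{j\ge1}\alpha^jG_j=-1$.

Take vectors $(\bar m_j)_{j\in\mathbb Z}$ in a Hilbert space with Gram matrix $(G_{j-k})$, and put $\bar v_k=-\gamma\sum_{j\le k}e^{j\ell}\bar m_j$. By the constraint, $\langle\bar m_k,\bar v_{k-1}\rangle=e^{k\ell}$. Therefore
$$\bar v_k=(I-\gamma\bar m_k\bar m_k^T)\bar v_{k-1}.$$
By stationarity, $\|\bar v_k\|=e^{k\ell}\|\bar v_0\|\ne0$. So the product of $n$ consecutive such operators has norm at least $e^{n\ell}$.

In dimension greater than $n$, this norm is a continuous function of the Gram matrix. Hence $\|\Pi_n\|\ge\frac12e^{n\ell}$ with probability tending to one under the new law. The entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le H(\mathbb Q|\mathbb P)+\log2$ now gives part 1. ∎

### 3.3 No burst is cheaper

The bursts just constructed repeat one kind of step. Two symmetries show that varying the steps gains nothing. The first lets us fix the norm of the samples, and the second lets us fix the growth per step.

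*Proof of Proposition 2.3(2) and (3).* Let $m,M$ denote a generic $m_n,M_n$.

*First symmetry.* The matrix $\mathcal M=\mathbb EM^{\otimes\kappa}$ is symmetric, and $\mathbb E\langle x,\Pi_nx'\rangle^\kappa=\langle x^{\otimes\kappa},\mathcal M^nx'^{\otimes\kappa}\rangle$. Since $\kappa$ is even, a $\frac14$-net of the sphere gives
$$\|\mathcal M\|^n\le\mathbb E\|\Pi_n\|^\kappa\le2^\kappa81^d\|\mathcal M\|^n.\tag{3.3}$$

If $c>c_*$, choose $\ell$ with $c\ell>\Phi(\ell)$. Part 1, with a large fixed $n$, and the right side of (3.3) give $\|\mathcal M\|>1$ for large $d$. The left side then proves part 2.

Now let $c<c_*$. By (3.3), it suffices to show that $\limsup_d\|\mathcal M\|<1$. Inequality (3.3) holds for any finite measure on symmetric matrices with finite moments. Conditioning step by step and taking $n$-th roots, we get for every event $E$ that
$$\big\|\mathbb E[M^{\otimes\kappa};E]\big\|\le\sup_{\|v\|=1}\mathbb E[\|Mv\|^\kappa;E].\tag{3.4}$$
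For a unit vector $v$ and $q=\|m\|^2$,
$$\|Mv\|^2=1+\gamma^2\langle m,v\rangle^2(q-2/\gamma).\tag{3.5}$$

Here $q\to\bar\lambda<2/\gamma$ in probability, and $\sqrt d\langle m,v\rangle$ is Gaussian with variance at least $\lambda_-/2$. So for $E=\{q\le2/\gamma\}$, the right side of (3.4) is at most $1-\varepsilon_1$ for some $\varepsilon_1>0$. For $E=\{q>\bar q\}$ with $\bar q$ a large constant, it is at most $\mathbb E[(\gamma q)^\kappa;q>\bar q]=o(1)$.

Let $p(q)$ be the density of $q$, and let $\mathcal M_q=\mathbb E[M^{\otimes\kappa}|\,q]$. By the triangle inequality, it remains to prove that
$$\int_{2/\gamma}^{\bar q}p(q)\,\|\mathcal M_q\|\,dq\to0.\tag{3.6}$$

*Second symmetry.* Fix $q>2/\gamma$. For a unit vector $v$ put $\rho=\|Mv\|\geq1$ and $v'=Mv/\rho$. For a set $U\subset[0,\infty)$, define
$$\mathcal L_{q,U}f(v)=\mathbb E\big[\rho^\kappa f(v')\,\mathbf 1\{\log\rho\in U\}\,\big|\,q\big].$$
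We claim that this operator is symmetric on $L^2(\varpi)$. Here $\varpi$ is the probability on the unit sphere with density proportional to $\exp(-\frac d2(q-2/\gamma)v^TK^{-1}v)$.

Let $O$ be the reflection exchanging $v$ and $v'$, and consider the map $(v,m)\mapsto(v',m')=(Ov,Om)$. The step taken from $(v',m')$ has the same $\rho$ and leads back to $v$. The map commutes with orthogonal transformations and preserves $\langle m,v\rangle$. It therefore preserves the uniform measure on $\{\|v\|=1\}\times\{\|m\|^2=q\}$.

With $t=\gamma\langle m,v\rangle$ we have $tm=v-\rho v'$ and $tm'=v'-\rho v$. By (3.5), $\rho^2-1=t^2(q-2/\gamma)$. Expanding the quadratic forms gives
$$m^TK^{-1}m+(q-2/\gamma)\,v^TK^{-1}v=m'^TK^{-1}m'+(q-2/\gamma)\,v'^TK^{-1}v'.$$
So the map preserves $\varpi(dv)\,\mathbb P(dm\,|\,q)$, and the claim follows.

Write $\mathcal L_q=\mathcal L_{q,[0,\infty)}$. For every matrix $\Pi$ we have $\int\|\Pi v\|^\kappa d\varpi\ge c_d\|\Pi\|^\kappa$, with $c_d>0$ independent of $\Pi$. Hence $c_d\|\mathcal M_q\|^n\le\langle1,\mathcal L_q^n1\rangle$ for all $n$, and so $\|\mathcal M_q\|\le\|\mathcal L_q\|$.

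Split the range of $\log\rho$ into $[0,\ell_0)$ and $O(d)$ intervals $U=[\ell,\ell+1/d)$ with $\ell_0\le\ell\le\log(\gamma\bar q)$. To each piece we apply the Schur test for symmetric nonnegative kernels:
$$\|\mathcal L_{q,U}\|\le\sup_v\frac{\mathcal L_{q,U}f(v)}{f(v)}\qquad\text{for any }f>0.\tag{3.7}$$
With $f=1$, the piece $[0,\ell_0)$ contributes at most $e^{\kappa\ell_0}\mathbb P(q>2/\gamma)$ to (3.6). This is $o(1)$ if $\ell_0>0$ is small enough.

*The test function.* Consider one of the remaining intervals. Its operator vanishes unless $\gamma q-1\ge e^\ell$. So we may assume that $h=(e^{2\ell}-1)/(q-2/\gamma)$ lies in a fixed compact subset of $(0,\infty)$. For $0\le\theta\le(1+e^\ell)/(4\|K\|)$, put
$$Q=\alpha^{-2}K^{-1}\big(D_{\ell,\theta}(K)-I\big),\qquad f(v)=\exp\Big(-\frac d{2h}v^TQv\Big),\qquad x=\frac v{\sqrt h}.$$
The matrices $Q$ are uniformly bounded in norm.

Since $m$ and $-m$ give the same step, we may assume $\langle m,v\rangle>0$ at the price of a factor $2$. On $\{\log\rho\in U\}$, equation (3.5) then gives
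$$\langle m,x\rangle=1/\gamma+O(1/d),\qquad v'/\sqrt h=\alpha(x-m)+O(1/d).$$
Consequently $\rho^\kappa f(v')\le Ce^{\kappa\ell-2d\theta/\gamma}F(m)$, where
$$F(m)=\exp\Big(2d\theta\langle m,x\rangle-\frac d2\alpha^2(x-m)^TQ(x-m)\Big).$$

The logarithms of $F$ and of the density of $m$ have gradient $O(d)$ on bounded sets. So, with $F$ held fixed, $p(q')\mathbb E[F|q']$ varies by a bounded factor over $q'\in[q,q+1/d]$. This gives $p(q)\mathbb E[F|q]\le Cd\,\mathbb EF$.

The expectation $\mathbb EF$ factorizes in the eigenbasis of $K$. Consider a coordinate with eigenvalue $\lambda$, and write $D=D_{\ell,\theta}(\lambda)=1+\lambda\alpha^2Q>0$. Its factor is
$$D^{-1/2}\exp\Big(\frac d2x^2\Big[-\alpha^2Q+\frac{\lambda(2\theta+\alpha^2Q)^2}D\Big]\Big).$$
The bracket equals $-Q$ exactly when
$$D^2-(1+\alpha\beta)D+\tfrac14(\alpha+\beta)^2=0,$$
and $D_{\ell,\theta}(\lambda)$ is a root of this equation. Hence $\mathbb EF=f(v)\det D_{\ell,\theta}(K)^{-1/2}$.

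Insert this in (3.7) and optimize over $\theta$. We use Assumption 1.2 and the continuity of $\log D$ on the compact range of parameters. Uniformly in $q$ and $\ell$, this gives
$$p(q)\|\mathcal L_{q,U}\|\le\exp\big(d[c\ell-\Phi(\ell)]+o(d)\big)\le\exp\big(-d(c_*-c)\ell_0+o(d)\big).$$
Summing over the $O(d)$ intervals and integrating over $q$ proves (3.6), and with it part 3. ∎

## References

- [AIMM24] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
- [And55] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
- [BDF12] A. Budhiraja, P. Dupuis, M. Fischer. Large deviation properties of weakly interacting processes via weak convergence methods. *Ann. Probab.* 40, 2012.
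- [BGH23] K. Balasubramanian, P. Ghosal, Y. He. High-dimensional scaling limits and fluctuations of online least-squares SGD with smooth covariance. arXiv:2304.00707.
- [BGJ22] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *NeurIPS*, 2022.
- [BGR97] B. Bercu, F. Gamboa, A. Rouault. Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* 71, 1997.
- [BN05] V. Blondel, Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.* 27, 2005.
- [CP23] E. Collins-Woodfin, E. Paquette. High-dimensional limit of one-pass SGD on least squares. arXiv:2304.06847.
- [CPPS24] E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. *Inf. Inference* 13, 2024.
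- [DG87] D. Dawson, J. Gärtner. Large deviations from the McKean–Vlasov limit for weakly interacting diffusions. *Stochastics* 20, 1987.
- [DK85] P. Dupuis, H. Kushner. Stochastic approximations via large deviations: asymptotic properties. *SIAM J. Control Optim.* 23, 1985.
- [DM24] E. Damek, S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. Preprint, 2024.
- [Föl85] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
- [FW26] Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
- [GSZ21] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- [HM21] L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
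- [JK24] Z. Jiao, M. Keller-Ressel. Emergence of heavy tails in homogenized stochastic gradient descent. *NeurIPS*, 2024.
- [Kes73] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.
- [Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- [LS87] J. Lynch, J. Sethuraman. Large deviations for processes with independent increments. *Ann. Probab.* 15, 1987.
- [NI26] S. Nishiyama, M. Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320.
- [PPAP22] C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069.
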